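# One Nonsmooth Neuron Makes Certified Reachability Complete for One-Player Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned Hamilton–Jacobi (HJ) value function can be certified by proving that its PDE residual is uniformly small. This test is sound, but on some problems no smooth network passes it below a fixed tolerance. We show that a single nonsmooth neuron removes the obstruction whenever the Hamiltonian is convex or concave in the costate, as it is for every one-player system. For bounded Lipschitz data, a finite horizon, a compact domain in any state dimension $m$, and any tolerance, some function $A\pm|B|$, with $A,B$ one-hidden-layer sine networks, passes a sound two-sided residual test. This holds for reachable sets and, with the variational-inequality residual, for reachable tubes. The proof shows that all junctions of three or more smooth sheets can be removed at an arbitrarily small cost in the residual. General two-player games behave differently: $m$ nonsmooth neurons in each of two one-sided certificates always suffice, and $m-1$ do not. These are existence results, with no bound on network width.

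## I. Introduction

HJ reachability describes the states from which a target can be reached as a sublevel set of a value function. DeepReach [1] learns this function by minimizing the residual of its PDE. In Certified Approximate Reachability (CARe), Solanki et al. [2] use a Satisfiability Modulo Theories (SMT) solver to bound the residual over the whole domain, and convert that bound into inner and outer approximations of the reachable set. Later work gives residual certificates for stationary equations [3], subsolutions [4] and stochastic games [5].

These results establish *soundness*: passing the test implies an error bound. They do not establish *completeness*, that is, whether some network passes at every tolerance. Without completeness, a loop of training and verification may be searching for a network that does not exist.

Smooth networks are not enough. Classical solutions can be reversed in time, whereas viscosity solutions generally cannot [6], and rounding a kink typically creates a residual of order one [7]. One remedy replaces the residual by that of a monotone difference scheme [8]. Another takes a minimum of smooth branches, as in min-plus methods [9], [10], semiconcave architectures [11] and the $2^m$ charts of [7]. There the number of branches depends on the data, the accuracy or the dimension. Such dependence looks unavoidable, because many sheets of a value function can meet at one point. We show that for convex or concave Hamiltonians two branches are enough.

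Under the assumptions of Section II, on a finite horizon and a compact domain, our contributions are:

1. **A structure theorem.** Every Lipschitz viscosity solution of an HJ evolution equation with a continuous concave Hamiltonian is a uniform limit of minima of *two* smooth functions whose residual tends uniformly to zero (Theorem 1). The convex case uses maxima.
2. **Completeness with one neuron.** For convex or concave Hamiltonians, one absolute-value unit makes two-sided residual certification complete in every dimension (Theorem 2). Smooth networks can fail (Theorem 4).
3. **The count for games.** For general Hamiltonians and pairs of one-sided certificates, the worst-case number of nonsmooth units per network is exactly $m$ (Theorems 3 and 4).

We start from the standard inf-convolution [12] and the observation of Barron and Jensen [13] that, for these Hamiltonians, subgradients satisfy the equation exactly. Ordering the pieces of an approximate value function is an idea from the patchy feedbacks of Ancona and Bressan [14]. Logarithmic cutoffs are a standard tool in flexibility results [15]. The new steps are sorting the branches by two quantities at once, and using that order to dissolve junctions without accumulating residual.

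Section II fixes the setting, Section III introduces the networks, and Section IV defines the test. Section V states the completeness results. Section VI gives lower bounds and an application to feedback. The longer proofs are in the appendix.

## II. Problem Setup

Consider $\dot x=f(t,x,u,d)$ on $[0,T]\times\mathbb R^m$, with inputs in compact sets $\mathcal U$ and $\mathcal D$. We assume that $f$ is uniformly continuous, uniformly Lipschitz in $x$, and satisfies $|f|\le C_1$. The target is $\{g\le0\}$, where $g$ is bounded and $L_g$-Lipschitz. The backward reachable *set* and *tube* are the zero sublevel sets of
$$V(t,x)=\inf_\beta\sup_{u(\cdot)}g(x(T))\qquad\text{and}\qquad V(t,x)=\inf_\beta\sup_{u(\cdot)}\min_{s\in[t,T]}g(x(s)),$$
respectively, where $\beta$ ranges over nonanticipative disturbance strategies.

Write $z=(t,x)\in\mathbb R^N$, with $N=m+1$, and
$$\mathcal H(z,p)=\max_{u\in\mathcal U}\min_{d\in\mathcal D}f(z,u,d)\cdot p .$$
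This Hamiltonian is $C_1$-Lipschitz in $p$. It is concave in $p$ when only $d$ acts and convex when only $u$ acts. All Hamiltonians are extended outside $[0,T]$ as constant in $t$. The residual of a function $Y$ is
$$\mathcal R[Y]=\begin{cases}D_tY+\mathcal H(z,D_xY)&\text{for sets},\\ \min\{D_tY+\mathcal H(z,D_xY),\ g-Y\}&\text{for tubes}.\end{cases}\tag{1}$$

In both cases $V$ is continuous, $V(T,\cdot)=g$, and $V$ is a viscosity solution of $\mathcal R[V]=0$ [16], [17]. With the terminal-value convention used throughout, this means that $\mathcal R[\varphi]\ge0$ where a $C^1$ function $\varphi$ locally touches $V$ from above, and $\mathcal R[\varphi]\le0$ where it touches from below, for $0<t<T$. For sets, $V$ is Lipschitz [16].

For tubes, [2] uses the residual $D_tY+\min\{0,\mathcal H\}$. This is the set residual of the dynamics $af$, where $a\in[0,1]$ is an additional disturbance input. Since $\min\{0,\mathcal H\}$ is concave when $\mathcal H$ is, Theorem 2 also covers that loss for concave $\mathcal H$.

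## III. Networks with Kinks

A *network with $k$ kink units* is a function
$$W=A_0(z,|a_1|,\dots,|a_k|),\qquad a_j=A_j(z,|a_1|,\dots,|a_{j-1}|),\tag{2}$$
where all $A_j$ are $C^1$. The smooth parts can have any width and depth. A ReLU, or a two-input minimum or maximum, costs one kink unit. A *sine network* is a finite sum $c_0+\sum_i c_i\sin(\omega_i\cdot z+b_i)$. Sine networks approximate any smooth function in $C^1$ on compact sets, since trigonometric polynomials do.

The need for kinks is easy to see. Suppose that $\mathcal H$ is concave and that, for the set problem, $V=\min\{V_1,V_2\}$ near an interior point $z_0$ where two classical solutions $V_1,V_2$ agree. Put $\varphi=\frac12(V_1+V_2)+|z-z_0|^2$. Then $V-\varphi$ has a strict local maximum at $z_0$. Every $C^1$ function $W$ close enough to $V$ therefore satisfies $DW=D\varphi$ at a nearby point. Unless $\mathcal H$ is affine between the two gradients, $\mathcal R[\varphi](z_0)>0$, so the residual of $W$ cannot be small.

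## IV. Formal Certification

Let $\mathcal X\subset\mathbb R^m$ be compact and $Q=[0,T]\times\mathcal X$. Let $W$ be the minimum or maximum of finitely many $C^1$ *branches* $W_j$ on $\mathbb R^N$. A branch is *active* where it equals $W$. The following residual conditions are required for every active branch at every point of $Q$, and the terminal conditions are required on $\mathcal X$.

- An *upper $\epsilon$-certificate* is a minimum with $\mathcal R[W_j]\le\epsilon$ and $W(T,\cdot)\ge g-\epsilon$.
- A *lower $\epsilon$-certificate* is a maximum with $\mathcal R[W_j]\ge-\epsilon$ and $W(T,\cdot)\le g+\epsilon$.
- A *two-sided $\epsilon$-certificate* is a minimum if $\mathcal H$ is concave, or a maximum if $\mathcal H$ is convex, with $|\mathcal R[W_j]|\le\epsilon$ and $|W(T,\cdot)-g|\le\epsilon$.

For $W=A-|B|=\min\{A+B,A-B\}$, the two-sided test asks the solver to refute, on $Q$, the formula
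$$|W(T,x)-g(x)|>\epsilon\ \vee\ \big(B\le0\wedge|\mathcal R[A+B]|>\epsilon\big)\ \vee\ \big(B\ge0\wedge|\mathcal R[A-B]|>\epsilon\big).\tag{3}$$
This has the form of the query in [2], with one additional case split.

A test on $Q$ carries no information about trajectories that leave $\mathcal X$. Let $Q^\circ$ consist of those $(t,x)\in Q$ for which the closed ball of radius $C_1(T-t)$ about $x$ lies in the interior of $\mathcal X$. Enlarging $\mathcal X$ places any given compact region inside $Q^\circ$. The usual comparison argument gives soundness.

**Proposition 1.** *Let $\bar\epsilon=(1+T-t)\epsilon$. On $Q^\circ$, an upper $\epsilon$-certificate satisfies $V\le W+\bar\epsilon$, a lower one satisfies $V\ge W-\bar\epsilon$, and a two-sided one satisfies both.*

A two-sided certificate thus gives $\{W\le-\bar\epsilon\}\subset\{V\le0\}\subset\{W\le\bar\epsilon\}$ in $Q^\circ$. Only states with $|V|\le2\bar\epsilon$ can remain undecided.

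## V. Certificates of Every Accuracy

### A. Two Branches Suffice

For a continuous Hamiltonian $H$ and $P=(q,p)\in\mathbb R\times\mathbb R^m$, put $F(z,P)=q+H(z,p)$.

**Theorem 1.** *Let $H(z,p)$ be continuous, and concave in $p$. Let $U$ be a Lipschitz viscosity solution of $F(z,DU)=0$ on $[0,T]\times\mathbb R^m$. For every compact $\mathcal X$ and $\epsilon>0$ there are sine networks $A,B$ such that $W=A-|B|$ satisfies, on $Q$,*
$$|W-U|<\epsilon,\qquad |F(z,D(A\pm B))|<\epsilon\quad\text{wherever }A\pm B\text{ is active}.$$
*Moreover, $0$ is a regular value of $B$, so $W$ is smooth off an embedded, possibly disconnected, hypersurface. If $H$ is convex in $p$, the same holds with $W=A+|B|$.*

No coercivity, strict concavity or differentiability of $H$ is assumed.

To see the mechanism, take three sheets meeting along a junction of codimension two. Their gradients lie in a plane, on the boundary of the convex set $\{F\ge0\}$. As the junction is approached, we slide one gradient along this boundary until it coincides with another. If this is done slowly in the logarithm of the distance, the residual stays small, and one of the three kinks fades out before it meets the other two.

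The difficulty is to choose these paths consistently, since the boundary may be unbounded or disconnected and each modification affects other junctions. Lemma 2 in the appendix sorts the sheets so that a canonical path exists. Lemma 3 removes one sheet while preserving the sorting.

### B. From the PDE to Reachable Sets and Tubes

**Theorem 2.** *Under the assumptions of Section II, let $\mathcal H$ be concave (respectively convex) in $p$. For either residual in (1), every compact $\mathcal X$ and every $\epsilon>0$, there are sine networks $A,B$ such that $A-|B|$ (respectively $A+|B|$) is a two-sided $\epsilon$-certificate.*

*Proof.* For sets, take $U=V$ and $H=\mathcal H$. For tubes, take $n>2C_1L_g/\epsilon$ and consider
$$D_tU+\mathcal H(z,D_xU)=n(U-g)^+,\qquad U(T,\cdot)=g .$$
Under our assumptions this equation satisfies the comparison principle and has a bounded Lipschitz viscosity solution [18]. Comparison with $g+C_1L_g/n$ gives $U\le g+\epsilon/2$. Put $r=n(U-g)^+$ and $H=\mathcal H-r(z)$.

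In both cases $U$ solves $F(z,DU)=0$. At any point where a $C^1$ function $Y$ satisfies $|Y-U|\le\epsilon/2$,
$$F(z,DY)\le\epsilon\ \Rightarrow\ \mathcal R[Y]\le\epsilon,\qquad F(z,DY)\ge-\epsilon\ \Rightarrow\ \mathcal R[Y]\ge-\epsilon.\tag{4}$$
For tubes, the first implication holds because either $r=0$, or $U>g$ and so $g-Y<\epsilon/2$. The second holds because $r\ge0$ and $g-Y\ge-\epsilon$. Now apply Theorem 1 with tolerance $\epsilon/2$. ∎

Suppose that $\mathcal X$ is a rational box and that $\mathcal H$ and $g$ can be expressed in a $\delta$-complete solver [19]. Take a certificate for $\epsilon/2$ and round its weights to nearby rationals. By compactness, even the $\delta$-weakening of (3), or of its analogue for maxima, is then unsatisfiable for small $\delta$. Exhaustive search over rational networks and $\delta$ therefore terminates for every $\epsilon>0$.

### C. Two-Player Games

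**Theorem 3.** *Under the assumptions of Section II, for either residual in (1), every compact $\mathcal X$ and every $\epsilon>0$, there are an upper $\epsilon$-certificate $W^+$ and a lower $\epsilon$-certificate $W^-$ with $|W^+-W^-|\le\epsilon$ on $Q$. Each has $m+1$ sine networks as branches, and hence $m$ kink units.*

## VI. Case Studies

### A. A Family of Simplex Games

Let $n_1,\dots,n_m$ be the coordinate vectors, let $n_0=-\sum_{i\ge1}n_i$, and let $S=\{x:n_i\cdot x\le1,\ 0\le i\le m\}$. For an integer $0\le k<m$, consider
$$\dot x=\frac{ku+d}{m-k},\qquad u,d\in S,\qquad T=1,\qquad g(x)=\max\Big\{-2,\ \tfrac12+\min_i n_i\cdot x\Big\}.\tag{5}$$

**Theorem 4.** *For (5) and either residual in (1), no network with at most $k$ kink units satisfies both $|W-V|\le\frac16$ on $[0,1]\times(-S)$ and $\mathcal R[W]\le\frac16$ almost everywhere on that set.*

Choose $\mathcal X$ so that $[0,1]\times(-S)\subset Q^\circ$, and apply Proposition 1. For $k=0$ the system has one player, and no $C^1$ function is a two-sided $\frac1{12}$-certificate. For $k=m-1$, a pair as in Theorem 3 with $\epsilon\le\frac1{18}$ has $|W^+-V|\le\frac16$, so $W^+$ needs $m$ kink units in any architecture (2). The counts in Theorems 2 and 3 are therefore optimal.

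### B. Nearly Optimal Control with Two Modes

Patchy feedbacks [14] achieve near-optimality with a number of patches that depends on the problem and the accuracy. Combining Theorem 2 with the familiar hysteresis rule [20], [21] gives a controller with two modes.

**Corollary 1.** *Consider the set problem in which only $d$ acts, $f$ is affine in $d$, and $\mathcal D$ is convex. For every compact $\mathcal X_0$ and $\epsilon>0$ there are two smooth feedback laws $d_\pm(t,x)\in\mathcal D$ and a hysteresis switch, driven by one smooth function of $(t,x)$, such that $g(x(T))\le V(t,x)+(2+3T)\epsilon$ from every $(t,x)\in[0,T]\times\mathcal X_0$.*

*Proof.* Take $W=A-|B|$ from Theorem 2, with $[0,T]\times\mathcal X_0\subset Q^\circ$. For some $\kappa>0$ we have $\mathcal R[A\pm B]<2\epsilon$ on $Q\cap\{\pm B\le\kappa\}$. A partition of unity gives smooth laws $d_\pm$ along which $A\pm B$ grows at a rate below $2\epsilon$ on these sets.

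Start in a mode with $\pm B\le0$, and switch whenever $\pm B$ reaches $\kappa$. Switches are finite in number, and the current branch value drops at each one. Hence $g(x(T))\le W(t,x)+2\epsilon T+\epsilon$, and Proposition 1 concludes the proof. ∎

## VII. Conclusions

For finite-horizon problems with a convex or concave Hamiltonian, one nonsmooth neuron is sufficient, and in general necessary, for residual certification at every accuracy. For games with paired one-sided certificates, the corresponding number is the state dimension.

The construction behind Theorem 1 uses very thin transition layers. It gives no bound on width or weights and no guarantee for gradient-based training. We also leave open whether general games admit a single piecewise smooth network satisfying both viscosity inequalities up to $\epsilon$.

## Appendix

We use the following compactness fact repeatedly. If finitely many continuous strict inequalities hold for the active branches on a compact set, then they also hold for nearly active branches, at nearby points, and after small $C^1$ perturbations of the branches.

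We also use Clarke's gradient formula [22, Theorem 2.5.1 and Section 2.3]. If $W$ is locally Lipschitz, $\varphi$ is $C^1$, and $W-\varphi$ has a local extremum at $z$, then $D\varphi(z)$ lies in the convex hull of the limits of $DW(z')$ as $z'\to z$. The points $z'$ may be required to avoid any given null set.

### A. Proof of Proposition 1

By continuity it suffices to treat $(t,x)\in Q^\circ$ with $0<t<T$. For small $\delta>0$, put
$$\psi(s,y)=\sqrt{|y-x|^2+\delta^2}-C_1(s-t),\qquad \pi=\frac{\delta^2}{2\delta-\psi}+\frac{\delta^2}{s-t+\delta}+\epsilon(T-s)$$
on $K=\{t-\delta<s\le T,\ \psi<2\delta\}\subset Q$. The function $\pi$ is positive and blows up at the boundary points not in $K$. It satisfies $D_s\pi+C_1|D_y\pi|<-\epsilon$ and $\pi(t,x)=2\delta+\epsilon(T-t)$.

For an upper certificate, maximize $V-W-\pi$ on $K$. If the maximizer has $s=T$, then $V-W\le\epsilon$ there. Otherwise $V-W_j-\pi$ has a local maximum there for an active $j$, and the viscosity inequality gives $D_tW_j+\mathcal H(\cdot,D_xW_j)>\epsilon$. This is impossible for sets. For tubes it forces $g-W\le\epsilon$, hence $V-W\le\epsilon$. So the maximum is at most $\epsilon$, and we let $\delta\to0$.

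For a lower certificate, maximize $W-V-\pi$. At a maximizer with $s<T$, the function $\varphi=W_j-\pi$ touches $V$ from below up to a constant, and $D_t\varphi+\mathcal H(\cdot,D_x\varphi)>0$. This is impossible for sets. For tubes it forces $V=g$, hence $W-V\le\epsilon$. We conclude as before.

Finally, let $W$ be two-sided and $\epsilon'>\epsilon$. Its residual bounds hold with $\epsilon'$ near $Q$. If $\mathcal H$ is concave, $W$ is an upper certificate, and by Jensen's inequality its mollifications are one-branch lower $(\epsilon'+o(1))$-certificates. If $\mathcal H$ is convex, $W$ is a lower certificate and its mollifications are upper $(\epsilon'+o(1))$-certificates. For tubes in the convex case, either $g-W\le\epsilon'$ somewhere in the averaging ball, or the bound on $D_tW+\mathcal H$ holds almost everywhere in that ball. Passing to the limit proves the remaining inequality. ∎

### B. Finitely Many Branches

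Let $L>0$ be a Lipschitz constant of $U$.

**Lemma 1.** *Let $H$ be continuous and let $U$ be a Lipschitz viscosity solution of $F=0$. For every $\delta>0$ there are finitely many polynomials $W_a$, with minimum $w$, such that:*

1. *On $Q$ we have $|w-U|<\delta$, and active branches satisfy $|DW_a|<L+1$ and $F(z,DW_a)<\delta$.*
2. *If $H$ is concave, active branches also satisfy $F(z,DW_a)>-\delta$ on $Q$.*
3. *At most $N+1$ branches are active at any point, and $N+1$ are active at only finitely many points.*

*Proof.* For small $\sigma>0$ and $y\in[0,T]\times\mathbb R^m$, put
$$\iota(t,x)=\big(3L\sigma+(1-6L\sigma/T)t,\ x\big),\qquad W_y(z)=U(y)+\frac{|\iota(z)-y|^2}{2\sigma}.$$
Let $z\in Q$, and let $y$ minimize $W_y(z)$. Then $|\iota(z)-y|\le2L\sigma$, so $y$ is an interior point. The vector $P=(\iota(z)-y)/\sigma$ is the gradient of a smooth function touching $U$ from below at $y$. Thus $|P|\le L$ and $F(y,P)\le0$.

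We have $F(\cdot,DU)=0$ almost everywhere. If $H$ is concave, the gradient formula therefore gives $F(y,P)\ge0$ as well. Since $y-z$, $DW_y(z)-P$ and $W_y(z)-U(z)$ are all $O(\sigma)$, the inequalities in 1 and 2 hold for all minimizers once $\sigma$ is small.

Fix such a $\sigma$ and a compact set containing all the minimizers. The inequalities persist for near-minimizers in this set. We may therefore restrict $y$ to a fine finite net and add small constants to the $W_y$.

The differences of these polynomials are affine. For almost every choice of the constants, the set where any $j+1$ of them agree is empty or an affine subspace of codimension $j$. This gives 3. ∎

### C. Sorting the Branches

In Subsections C–E, $H$ is concave. Fix a smooth, compactly supported probability density $\phi$ on $\mathbb R^N$, and average the tangent planes of $F$:
$$\Lambda(z,P)=\int\big[F(z,P')+D_PF(z,P')\cdot(P-P')\big]\phi(P')\,dP'.$$
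Then $\Lambda\ge F$, and $\Lambda$ is affine in $P$ with coefficient $1$ in $q$. Integration by parts shows that it is continuous. Let $L_0$ bound $|\Lambda|$ on $Q\times\{|P|\le L+1\}$, and put $M=2^m$ and $C_0=L_0+M+1$.

Fix $\eta\in(0,\frac12]$ and define
$$G=(1-\eta)F+\eta\Lambda .$$
This function is concave in $P$, and $F\le G\le\Lambda$. At a point $z\in Q$, call $P$ *good* if $|G(z,P)|<C_0\eta$ and $\Lambda(z,P)<C_0$. Since $F\le G$ and $(1-\eta)F=G-\eta\Lambda$,
$$P\text{ good}\ \Longrightarrow\ |F(z,P)|<4C_0\eta.\tag{6}$$
Write $P\prec P'$ if both $G(z,P)<G(z,P')$ and $\Lambda(z,P)<\Lambda(z,P')$.

Let $W_1,\dots,W_n\in C^\infty(\mathbb R^N)$, with activity referring to their minimum. We call this list *sorted* if, at every point of $Q$:

- all active gradients are good;
- $DW_i\prec DW_j$ whenever $i<j$ are both active and $j\ge3$.

**Lemma 2.** *There is a sorted list whose minimum is within $\eta$ of $U$ on $Q$.*

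*Proof.* Constants denoted by $C$ or implicit in $O(\cdot)$ depend only on $m$ and $L_0$. Choose $\gamma>0$ small compared with $\eta$, and then $\delta>0$ small compared with $\eta\gamma$. In particular, let $\gamma'=\delta+(N+1)\gamma\le\frac12$. Take $W_a$ and $w$ from Lemma 1, and put $\lambda_a(z)=\Lambda(z,DW_a(z))$.

Say that $a$ is *nearly active* where $W_a\le w+\kappa$. By compactness we can choose $\kappa,\rho>0$ with the following properties. Nearly active branches satisfy $|F(z,DW_a)|\le\delta$ and $|\lambda_a|\le L_0$ on $Q$. On every subset of $Q$ of diameter at most $2\rho\sqrt N$, each $\lambda_a$ oscillates by at most $\delta$, and at most $N+1$ indices are nearly active somewhere. The last parameter, $h>0$, is chosen small after all the others.

**Part I: Construction.** Number the parity classes of $\mathbb Z^m$ by $c(\nu)\in\{0,\dots,M-1\}$. A *label* is a pair $\ell=(k,\nu)\in\mathbb Z\times\mathbb Z^m$ with $k\equiv c(\nu)\pmod M$ for which
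$$Q_\ell=\{(t,x)\in Q:\ |t-kh|\le\rho,\ |x-\rho\nu|_\infty\le\rho\}$$
is nonempty. There are finitely many labels. Choose $z_\ell\in Q_\ell$.

Give the indices that are nearly active somewhere in $Q_\ell$ distinct ranks $\mathrm{rk}_\ell(a)\in\{1,\dots,N+1\}$, in nondecreasing order of $\lambda_a(z_\ell)$. Give all other indices rank $0$.

Fix a smooth $\psi:\mathbb R^m\to[0,1]$ that vanishes on $[-\frac12,\frac12]^m$ and equals $1$ outside $(-1,1)^m$. Define
$$\omega_{a\ell}=\gamma\,\mathrm{rk}_\ell(a)-k,\qquad \xi_{a\ell}=t/h+\omega_{a\ell}-\lambda_a(z_\ell),$$
$$e_{a\ell}=\tfrac12\xi_{a\ell}^2+M^2\psi(x/\rho-\nu),\qquad W_{a\ell}=W_a+\eta h\,e_{a\ell}.$$
List the functions $W_{a\ell}$ in nondecreasing order of $\omega_{a\ell}$. For every $a$,
$$|\xi_{a\ell}-(t/h-k-\lambda_a(z))|\le\gamma'\quad\text{on }Q_\ell.\tag{7}$$

**Part II: Active branches.** Assume $h(M+1+\max_{a,Q}|\lambda_a|)\le\rho$ and $hM^2\le\min\{\kappa,1\}$. Given $z\in Q$ and $a$, choose $\nu$ with $|x/\rho-\nu|_\infty\le\frac12$. Then choose $k\equiv c(\nu)$ with $|t/h-k-\lambda_a(z)|\le M/2$. For $\ell=(k,\nu)$ we have $z\in Q_\ell$, and (7) gives $e_{a\ell}(z)\le M^2/2$.

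Hence the new minimum lies between $w$ and $w+\eta hM^2/2$, and is within $\eta$ of $U$.

Suppose that $W_{a\ell}$ is active at $z$. Then $a$ is nearly active, and $\ell$ minimizes $e_{a\ell}(z)$ for this $a$. It follows that
$$|\xi_{a\ell}|\le M,\qquad |x/\rho-\nu|_\infty<1,\qquad z\in Q_\ell,\qquad \mathrm{rk}_\ell(a)\ge1.\tag{8}$$
We have $DW_{a\ell}=DW_a+(\eta\xi_{a\ell},O(h/\rho))$. For small $h$, the values of $F$ and $\Lambda$ at this gradient are therefore $\eta\xi_{a\ell}+O(\delta)$ and $\lambda_a+\eta\xi_{a\ell}+O(\delta)$. So $G=\eta(\lambda_a+\xi_{a\ell})+O(\delta)$, and the gradient is good. By the definition of $\xi_{a\ell}$,
$$G=\eta(t/h+\omega_{a\ell})+O(\delta),\qquad \Lambda=(1-\eta)\lambda_a(z)+\eta(t/h+\omega_{a\ell})+O(\delta).\tag{9}$$

**Part III: The order.** Let $(a,\ell)\ne(a',\ell')$ both be active at $z$, with $\omega_{a\ell}\le\omega_{a'\ell'}$.

*Case 1: $k=k'$.* Then $\nu$ and $\nu'$ have the same parity, and (8) gives $|\nu-\nu'|_\infty<2$. So $\ell=\ell'$, and $a'$ has a higher rank than $a$. Thus $\omega_{a'\ell}-\omega_{a\ell}\ge\gamma$ and $\lambda_{a'}(z)-\lambda_a(z)\ge-2\delta$. By (9), both $G$ and $\Lambda$ increase by at least $\eta\gamma-C\delta>0$.

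*Case 2: $k\ne k'$.* Then $k>k'$ and $\omega_{a'\ell'}-\omega_{a\ell}\ge\frac12$. Minimality of the two labels gives
$$e_{a\ell}+e_{a'\ell'}\le e_{a\ell'}+e_{a'\ell}\quad\text{at }z.$$
The terms containing $\psi$ cancel. By (7) and (8), all four values of $\xi$ are bounded by $C$. Replacing them by their approximations in (7) and expanding the squares yields
$$2(k-k')\big(\lambda_a(z)-\lambda_{a'}(z)\big)\le C\gamma .$$
Hence $\lambda_{a'}(z)-\lambda_a(z)\ge-C\gamma$. By (9), both $G$ and $\Lambda$ increase by at least $\eta/2-C\gamma>0$.

In both cases $DW_{a\ell}\prec DW_{a'\ell'}$. ∎

### D. Removing a Branch

**Lemma 3.** *Let $W_1,\dots,W_n$ be sorted, with $n\ge3$. There are smooth $Y_1,Y_2$ such that $Y_1,Y_2,W_4,\dots,W_n$ is sorted and $\min\{Y_1,Y_2\}$ is as close as desired to $w=\min\{W_1,W_2,W_3\}$, uniformly on $Q$.*

*Proof.* Let $R=\min_{j\ge4}W_j$, with $R=+\infty$ if $n=3$. The *jet* of $Y$ at $z$ is $(z,Y(z),DY(z))$. Call $(z,v,P)\in Q\times\mathbb R\times\mathbb R^N$ *admissible* if one of the following holds:

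- $v>R(z)$;
- $P$ is good, and $P\prec DW_j(z)$ for every $j\ge4$ with $W_j(z)=v$.

The inadmissible triples form a finite union of closed sets, so admissibility is an open condition. Each of $W_1,W_2,W_3$ has an admissible jet wherever it equals $w$ in $Q$.

It suffices to approximate $w$ by a minimum of two smooth functions whose jets are admissible wherever they attain that minimum in $Q$. The conditions involving only $W_4,\dots,W_n$ then persist by compactness.

**Part I: A path of gradients.** Let
$$Z=\{z\in Q:W_1=W_2=W_3\},\qquad Z_0=Z\cap\{w\le R\}.$$
Write $P_i=DW_i(z)$ and, for $\theta\in[0,1]$, $\bar P_\theta=(1-\theta)P_1+\theta P_2$. On $Z_0$ we have $P_1,P_2\prec P_3$. For $z\in Z_0$, consider the equation
$$G\big(z,P_3+\mu(\bar P_\theta-P_3)\big)=(1-\theta)G(z,P_1)+\theta G(z,P_2)\tag{10}$$
in the unknown $\mu\ge0$. The left side is concave in $\mu$, and it has three further properties:

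- At $\mu=0$ it exceeds the right side, by the order in $G$.
- At $\mu=1$ it is at least the right side, by concavity.
- It tends to $-\infty$ as $\mu\to\infty$, uniformly on $Z_0\times[0,1]$, by $G\le\Lambda$ and the order in $\Lambda$.

So (10) has a unique solution $\mu(z,\theta)$, and $\mu\ge1$. Being bounded and unique, it is continuous. It equals $1$ at $\theta=0$ and $\theta=1$.

Put $P(z,\theta)=P_3+\mu(\bar P_\theta-P_3)$. By (10), its value of $G$ lies between those of $P_1$ and $P_2$. Since $\mu\ge1$, its value of $\Lambda$ is at most $\Lambda(z,\bar P_\theta)$. Therefore $(z,w(z),P(z,\theta))$ is admissible on $Z_0\times[0,1]$.

By openness we may replace $\mu$ by a close approximation of the form
$$\mu=1+\theta(1-\theta)c(z,\theta),\qquad c\ge0\text{ a polynomial}.$$
For example, let $c$ be the square of a polynomial approximating $\sqrt{(\mu-1)/(\theta(1-\theta)+\kappa)}$, with $\kappa>0$ small. If $Z_0$ is empty, take $c=0$. Now $P(z,\theta)$ is smooth and defined for all $z$. On $Z\setminus Z_0$ we have $w>R$, so $(z,w(z),P(z,\theta))$ is admissible on all of the compact set $Z\times[0,1]$.

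**Part II: Following the path.** For $\sigma>0$, choose a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\sigma,\infty)$, and satisfies $|s\zeta'(s)|\le\sigma$. A slowly varying function of $\log s$ has these properties. Put
$$y=(y_1,y_2)=(W_1-W_3,\ W_2-W_3),\qquad \theta(z)=\zeta(|y(z)|),$$
$$W_1'=W_3+\mu(z,\theta)\big((1-\theta)y_1+\theta y_2\big).$$
This function is smooth and equals $W_1$ where $|y|\ge\sigma$. On $Q\cap\{|y|\le\sigma\}$ we have $|y||D\theta|\le\sigma|Dy|$, and hence
$$W_1'=w+O(\sigma),\qquad DW_1'=P(z,\theta(z))+O(\sigma),$$
with constants independent of $\sigma$.

These compact sets decrease to $Z$ as $\sigma\to0$. For small $\sigma$, the jets of all three functions $W_1',W_2,W_3$ are therefore admissible on them. Elsewhere nothing has changed. Thus $w'=\min\{W_1',W_2,W_3\}$ is within $O(\sigma)$ of $w$, and every branch attaining $w'$ at a point of $Q$ has an admissible jet there.

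**Part III: The kinks are now disjoint.** Direct computation gives
$$W_1'-W_2=(1-\theta)b,\qquad b=\mu y_1+(\theta^2c-1)y_2 .$$
So $\bar w=\min\{W_1',W_2\}=W_2+(1-\theta)\min\{b,0\}$ is smooth off the closed set
$$K=\{b=0\}\cap\operatorname{supp}(1-\theta)\subset\mathbb R^N.$$
On $K$ we have $\bar w-W_3=y_2\ne0$. Indeed, $y_2=b=0$ would give $y=0$, and $\theta\equiv1$ near such points. Consequently $K_2=\{\bar w=W_3\}$ is disjoint from $K$, and $K_1=K\cap\{\bar w<W_3\}$ is closed. The function $w'$ is smooth off $K_1\cup K_2$.

Choose smooth cutoffs $\chi_1,\chi_2\ge0$ with disjoint supports, such that $\chi_i=1$ near $K_i$, $\operatorname{supp}\chi_1\subset\{\bar w<W_3\}$ and $\operatorname{supp}\chi_2\cap K=\emptyset$. Set
$$B=\tfrac12\chi_1(W_1'-W_2)+\tfrac12\chi_2(\bar w-W_3),\qquad A=w'+|B|.$$
Then $B$ is smooth, and $2|B|=\chi_1(1-\theta)|b|+\chi_2|\bar w-W_3|$ is smooth off $K_1\cup K_2$. Near $K_1$ we have $A=\frac12(W_1'+W_2)$, and near $K_2$ we have $A=\frac12(\bar w+W_3)$. So $A$ is smooth everywhere.

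Take $Y_1=A+B$ and $Y_2=A-B$, whose minimum is $w'$. Near $K_1$ these functions are $W_1'$ and $W_2$. Near $K_2$ they are $\bar w$ and $W_3$, and $\bar w$, being smooth there, shares its jet with whichever of $W_1',W_2$ attains it. Elsewhere $w'$ is smooth, so all smooth functions touching it from above have the same jet. In every case, a function $Y_i$ attaining $w'$ in $Q$ has one of the admissible jets found in Part II. ∎

### E. Proof of Theorem 1

The constant $C_0$ does not depend on $\eta$, so we may choose $\eta\le\frac12$ with $4C_0\eta<\epsilon$. Take the list from Lemma 2, repeating its entry if it has only one. Apply Lemma 3 until two functions $Y_1,Y_2$ remain, changing the minimum by less than $\eta$ in total.

Their minimum is within $2\eta<\epsilon$ of $U$, and by (6) their active gradients satisfy $|F|<\epsilon$. These strict inequalities persist when $A=\frac12(Y_1+Y_2)$ and $B=\frac12(Y_1-Y_2)$ are approximated in $C^1$ by sine networks. By Sard's theorem, adding a suitable small constant to $B$ makes $0$ a regular value.

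For convex $H$, apply this result to $-U$ and the Hamiltonian $-H(z,-p)$. ∎

### F. Proof of Theorem 3

Take $U$ and $H$ as in the proof of Theorem 2; their construction and (4) do not use convexity. For compact $K\subset\mathbb R^N$, call a continuous function $w$ on $\mathbb R^N$ *attainable on $K$* if it is a uniform limit on $K$ of minima of $N$ smooth functions whose active gradients satisfy $F<\epsilon$ on $K$. This property passes to compact subsets and to uniform limits.

A *clock* is an affine function $\tau$ with $c_\tau=D_t\tau-C_1|D_x\tau|>0$. For $s\ge0$ it satisfies
$$F(z,P-sD\tau)\le F(z,P)-sc_\tau.\tag{11}$$

**Part I: Gluing.** We claim that if $\tau$ is a clock and $w$ is attainable on both sets $K\cap\{\pm\tau\ge0\}$, then it is attainable on $K$.

Fix $\eta>0$, and take branches $Y_j^\pm$ with approximation error below $\eta$ on the respective halves. Their properties persist on $K\cap\{\pm\tau\ge-\sigma\}$ for small $\sigma$. Let $\tilde w$ be smooth, with $|\tilde w-w|<\eta$ on $K$. Replace each branch $Y$ by $\tilde w+\Theta(Y-\tilde w)$, where $\Theta$ is smooth, strictly increasing, equal to the identity on $[-2\eta,2\eta]$, and satisfies $|\Theta|<3\eta$. This preserves the active jets and ensures $|Y_j^+-Y_j^-|<6\eta$.

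Let $\alpha$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $\alpha'>0$ in between. Put
$$Y_j=Y_j^-+\alpha(\tau/\sigma)\,(Y_j^+-Y_j^--6\eta)-\eta\,\alpha\big(\tau/(2\sigma)\big).$$
Where $\pm\tau>\sigma$, we have subtracted the same nondecreasing function of $\tau$ from all the $Y_j^\pm$. By (11), active gradients still satisfy $F<\epsilon$. Where $|\tau|\le\sigma$, we have $DY_j=P-sD\tau$, with $P$ bounded independently of $\sigma$ and $s\ge c\eta/\sigma$ for a constant $c>0$. So $F<\epsilon$ there for all $j$ once $\sigma$ is small. Finally $|Y_j-w|\le11\eta$ on $K$, which proves the claim.

**Part II: Locality.** Choose $N$ clocks that form a coordinate system, and enclose $K$ in a coordinate box. If $w$ is not attainable on $K$, repeated bisection and Part I give nested boxes, shrinking to a point of $K$, on whose intersections with $K$ it is not attainable. So attainability on a closed ball around each point of $K$ implies attainability on $K$.

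**Part III: Conclusion.** Take $w$ from Lemma 1 with $\delta=\epsilon/4$. Its active gradients satisfy $F<\epsilon/2$ on a neighborhood of $Q$. Thus $w$ is attainable near every point of $Q$ with at most $N$ active branches.

Let $z_0\in Q$ be one of the finitely many remaining points, at time $t_0$. Take a small closed ball about $z_0$ that contains no other point with $N+1$ active branches, and split it by the clock $t-t_0$. For small $s>0$, the translate $w(t\pm s,x)$ has at most $N$ active branches at each point of the half $\{\pm(t-t_0)\ge0\}$, and they satisfy $F<\epsilon$. By Part II the translate is attainable on that half, and so is its limit $w$. By Part I, $w$ is attainable on the ball.

Hence $w$ is attainable on $Q$. Approximating the branches by sine networks and using (4) gives an upper certificate within $\epsilon/2$ of $U$. The same argument for $-U$ and $-H(z,-p)$ gives the lower certificate. ∎

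### G. Proof of Theorem 4

**Part I: The value.** We show that $V=g-(1-t)$ on $[0,1]\times(-S)$, for both sets and tubes. On $S$ we have $-m\le n_i\cdot x\le1$, and the lower bound is attained at a vertex. By playing that vertex, the disturbance decreases any chosen $n_i\cdot x$ at rate at least $1$. This gives the upper bound on $V$.

Conversely, $-S/m\subset S$. Against any nonanticipative strategy, the control can play $u(s)=-d(s-\delta)/m$ after an initial interval of length $\delta$. The displacement is then $\frac1m\int d+O(\delta)$, so each $n_i\cdot x$ decreases by at most the elapsed time plus $O(\delta)$. This gives the lower bound.

**Part II: An interior maximum.** Suppose that $W$ satisfies both inequalities of the theorem. For $t\le\frac12$ we have $g-W\ge\frac13$. With either residual, it follows that $D_tW+\mathcal H(D_xW)\le\frac16$ almost everywhere on $[0,\frac12]\times(-S)$.

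Consider $W-t/4-\delta/(\frac12-t)$ on $[0,\frac12)\times(-S)$. It is at most $-\frac13$ when $t=0$ or $x\in\partial(-S)$. On the other hand, $W(\frac12,0)-\frac18\ge-\frac7{24}>-\frac13$. For small $\delta$ it therefore has an interior maximum, at a point $z$. By the gradient formula, a vector $(q,0)$ with $q\ge\frac14$ lies in the convex hull of limiting gradients at $z$, each of which satisfies $q'+\mathcal H(p')\le\frac16$.

**Part III: Counting dimensions.** Almost everywhere, the chain rule for (2) gives $DW=D_zA_0+\sum_{j=1}^kc_jD_zA_j$, with locally bounded coefficients $c_j$. Here $D_zA_j$ is the partial derivative in the first argument, evaluated along the network, and it is continuous in $z$. The limiting gradients at $z$ therefore lie in an affine space of dimension at most $k$. By Carathéodory's theorem, $(q,0)=\sum_{i=0}^k\alpha_i(q_i,p_i)$ is a convex combination of $k+1$ of them.

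Let $h_S$ be the support function of $S$, so that $(m-k)\mathcal H(p)=kh_S(p)-h_S(-p)$. Since $\sum_i\alpha_ip_i=0$, subadditivity gives
$$\alpha_ih_S(-p_i)\le\sum_{j\ne i}\alpha_jh_S(p_j),$$
the inequality behind Minkowski's classical bound on the asymmetry of a convex body. Summing over $i$ yields $\sum_i\alpha_i\mathcal H(p_i)\ge0$. Hence
$$\tfrac14\le q\le\sum_i\alpha_i\big(q_i+\mathcal H(p_i)\big)\le\tfrac16,$$
a contradiction. ∎
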